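\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\def\e{{\varepsilon}}
\def\div{\mathrm{div}\,}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\DD{\mathcal{D}}
\def\GG{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\RR{\mathcal{R}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Regular Controls for Degenerate Elliptic Problems]{Regular Controls in Coefficients for Degenerate Linear Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A weight $\rho$, with $\rho$ and $\rho^{-1}$ integrable on a bounded Lipschitz domain, is regular if the weighted Sobolev space $W_\rho$ equals the closure $H_\rho$ of smooth functions. We prove that a regular weight can be inserted between two weights $\xi_1\le\xi_2$ if and only if $W_{\xi_2}\subset H_{\xi_1}$. For the class of $BV$-controls of prescribed mass between $\xi_1$ and $\xi_2$, assumed nonempty, we prove an alternative: either the regular controls form a dense $G_\delta$ set in the $BV$-norm, or one function belongs to $W_\rho\setminus H_\rho$ for all controls at once. If the bounds are in $BV$ and the mass is strictly between theirs, the same inclusion decides which case occurs.
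\end{abstract}

\maketitle

\section{Introduction}

This paper is about the possibility of avoiding the Lavrentiev phenomenon by the choice of a coefficient. The coefficient is the weight $\rho$ in the boundary value problem
\begin{equation}\label{bvp}
\left\{
\begin{array}{ll}
-\div\big(\rho(x)\nabla y\big)+y=f&\text{ in }\Omega,\\
y=0&\text{ on }\Gamma_D,\\
\rho(x)\frac{\partial y}{\partial\nu}=0&\text{ on }\partial\Omega\setminus\Gamma_D,
\end{array}
\right.
\end{equation}
where $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz domain, $f\in L^2(\Omega)$, and $\rho+\rho^{-1}\in L^1(\Omega)$. The weak solution is unique exactly when $\rho$ is \emph{regular}, that is, when the energy space $W_\rho$ coincides with the closure $H_\rho$ of smooth functions. Buttazzo and Kogut \cite{BK} take as controls the $BV$-functions of given mass $m$ lying between two weights $\xi_1\le\xi_2$. Since such controls need not be regular, they optimize over all weak solutions and prove that an optimal pair exists. We ask the following. When does their class $\RR_{ad}$ contain a regular control? If it contains one, how many does it contain? If it contains none, do all its elements fail for the same reason?

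The regularity of a single weight has been much studied. Irregular weights were constructed in \cite{CPSC,Zh98}, and they occur even between two Muckenhoupt weights \cite{BDS}. Sufficient conditions for regularity include the $A_2$ condition, Zhikov's moment condition \cite{Zh13,APS}, and weak differentiability conditions \cite{Tolle}. In optimal control the difficulty has been handled by selecting a class of states, as in \cite{BK,KL}. The closest result to ours that we know is Neugebauer's theorem \cite{Neu}: an $A_p$ weight can be inserted, up to constant factors, between two weights if and only if their $r$-th powers satisfy the two-weight $A_p$ condition for some $r>1$. Baire category has been used to exclude the Lavrentiev phenomenon for most integrands in problems with one independent variable \cite{Zas}. We know of no earlier work on the insertion of regular weights.

If a regular weight $\rho$ lies between $\xi_1$ and $\xi_2$, then $W_{\xi_2}\subset W_\rho=H_\rho\subset H_{\xi_1}$. We show that the necessary condition
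\begin{equation}\label{crit}
W_{\xi_2}\subset H_{\xi_1}
\end{equation}
is also sufficient (Theorem \ref{Th insertion}). Our main result, Theorem \ref{Th main}, applies to every nonempty class $\RR_{ad}$. It says that either the regular controls form a dense $G_\delta$ subset of $\RR_{ad}$ in the $BV$-norm, or there is a single function $u$ such that
$$u\in W_\rho\setminus H_\rho\qquad\text{for every }\rho\in\RR_{ad}.$$
In both cases it identifies the spaces $H_\rho$ and $W_\rho$ of a generic control, and shows that such a control minimizes $\dim W_\rho/H_\rho$. If $\xi_1,\xi_2\in BV(\Omega)$ and $\int_\Omega\xi_1\,dx<m<\int_\Omega\xi_2\,dx$, the first case is equivalent to \eqref{crit}. An example shows that this equivalence can fail for measurable bounds.

The main difficulty is that the obvious way of weakening a control, $\rho\mapsto\min(\rho,k\xi_1)$, is not a small perturbation in $BV$. We overcome it by a Lusin-type theorem for arbitrary weights of bounded variation (Theorem \ref{Th Lusin}), whose proof uses a result of Cagnetti, Chambolle and Scardia \cite{CCS} from the theory of fracture.

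Finally, we consider the reinforcement of a membrane, with cost equal to the compliance plus the total variation of the control. For distinct bounds in $BV$ satisfying \eqref{crit}, and masses strictly between theirs, we find the best value that regular controls can approach. It equals the weak optimal value of \cite{BK} for all loads and all such masses if and only if $\xi_2$ is regular (Theorem \ref{Th control}).

\section{Notation and Preliminaries}

Throughout, $\Omega$ is a bounded connected open subset of $\R^N$, $N\ge2$, with Lipschitz boundary, and $\Gamma_D$ is any subset of $\partial\Omega$. We put $\DD=\{\varphi\in C_0^\infty(\R^N):\varphi=0\text{ on }\Gamma_D\}$, and write $W^{1,1}(\Omega;\Gamma_D)$ for the closure of $\DD$ in $W^{1,1}(\Omega)$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $(g)_B$ is the mean of $g$ over a ball $B$.

A \emph{weight} is a positive measurable function $\rho$ with $\rho+\rho^{-1}\in L^1(\Omega)$. We set
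$$\|u\|_\rho^2=\int_\Omega\big(u^2+\rho|\nabla u|^2\big)\,dx,\qquad
W_\rho=\big\{u\in W^{1,1}(\Omega;\Gamma_D):\|u\|_\rho<+\infty\big\},$$
and denote by $H_\rho$ the closure of $\DD$ in $W_\rho$. Both are Hilbert spaces, continuously embedded in $W^{1,1}(\Omega)$. The corresponding spaces for $\Gamma_D=\emptyset$ are denoted by $\widetilde W_\rho$ and $\widetilde H_\rho$. If $\alpha\le C\beta$ for a constant $C$, then $W_\beta\subset W_\alpha$ and $H_\beta\subset H_\alpha$. We use this without further mention.

\bigskip

\textit{Functions with Bounded Variation.} We refer to \cite{AFP,EG} for the standard theory, and write $\|g\|_{BV}=\int_\Omega|g|\,dx+\int_\Omega|Dg|$. Let $0\le g\in BV(\Omega)$. By the coarea formula,
\begin{equation}\label{coarea}
\lim_{s\to0^+}\|g\wedge s\|_{BV}=0,\qquad\lim_{t\to+\infty}\|(g-t)_+\|_{BV}=0.
\end{equation}
Moreover,
\begin{equation}\label{lattice}
h_k\ge0,\quad\|h_k\|_{BV}\to0\qquad\Longrightarrow\qquad\|g\wedge h_k\|_{BV}\to0.
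\end{equation}
Indeed, $\int_\Omega|D(g\wedge h_k)|\le\int_\Omega|Dh_k|+\int_\Omega|Dg|-\int_\Omega|D(g\vee h_k)|$. Since $g\vee h_k\to g$ in $L^1(\Omega)$, the claim follows from the lower semicontinuity of the total variation.

\bigskip

\textit{Capacities.} For a weight $\rho\in BV(\Omega)$ and a measurable set $E\subset\Omega$, let
$$\kappa_\rho(E)=\inf\big\{\|h\|_{BV}:h\in BV(\Omega),\ h\ge\rho\chi_E\text{ a.e. in }\Omega\big\}.$$
We write $\kappa$ when $\rho\equiv1$. These set functions are monotone and countably subadditive. Testing with $|w|/\delta$ and with $\rho\wedge s$, we get
\begin{equation}\label{cheb}
\kappa(\{|w|>\delta\})\le\delta^{-1}\|w\|_{W^{1,1}(\Omega)},\qquad\lim_{s\to0^+}\kappa_\rho(\{\rho\le s\})=0.
\end{equation}
Also $\kappa_\rho(E)\le\|(\rho-t)_+\|_{BV}+t\kappa(E)$ for every $t>0$. Hence, by \eqref{coarea},
\begin{equation}\label{abscont}
\kappa(E_k)\to0\qquad\Longrightarrow\qquad\kappa_\rho(E_k)\to0.
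\end{equation}

\bigskip

\textit{Functions with a Small Jump Set.} For $u\in SBV(\Omega)$ we denote by $\nabla u$ the approximate gradient and by $J_u$ the jump set. The reduced boundary of a set $F$ of finite perimeter is $\partial^*F$. The next statement is \cite[Theorem 4.1]{CCS}, in the form recalled in \cite[Theorem 3.3]{CFS}, applied with $p=2$ to the vector field $(u,0,\dots,0)$.

\begin{theorem}[Cagnetti--Chambolle--Scardia]\label{Th CCS}
There is a constant $C=C(\Omega)$ with the following property. If $u\in SBV(\Omega)$, $\nabla u\in L^2(\Omega)^N$ and $\HH^{N-1}(J_u)<+\infty$, then there are $v\in W^{1,2}(\Omega)$ and a set $\omega\subset\Omega$ of finite perimeter such that $u=v$ a.e. in $\Omega\setminus\omega$ and
$$\HH^{N-1}(\partial^*\omega)\le C\,\HH^{N-1}(J_u),\qquad|\omega|\le C\,\HH^{N-1}(J_u)^{N/(N-1)}.$$
\end{theorem}

\bigskip

\textit{Baire's Theorem.} Given countably many real functions on a complete metric space, each of them upper or lower semicontinuous, their common points of continuity form a dense $G_\delta$ set. The space need not be separable.

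\section{Setting of the Problem}

Let $\xi_1\le\xi_2$ be weights and let $m>0$. We denote by $[\xi_1,\xi_2]$ the set of all weights $\rho$ with $\xi_1\le\rho\le\xi_2$ a.e. The admissible controls of \cite{BK} form the set
$$\RR_{ad}=\Big\{\rho\in[\xi_1,\xi_2]\cap BV(\Omega):\int_\Omega\rho\,dx=m\Big\},$$
which is assumed nonempty whenever it appears.

\begin{definition}
A weight $\rho$ is regular if $H_\rho=W_\rho$. Its defect is $\dim W_\rho/H_\rho\in\{0,1,\dots,\infty\}$.
\end{definition}

A function $y\in W_\rho$ is a weak solution of \eqref{bvp} if $(y,\varphi)_\rho=\int_\Omega f\varphi\,dx$ for all $\varphi\in\DD$. For a closed subspace $H_\rho\subset V\subset W_\rho$, the $V$-solution is the unique $y\in V$ that satisfies this identity for all $\varphi\in V$. The weak solutions are obtained by adding to the $H_\rho$-solution an arbitrary element of the orthogonal complement of $H_\rho$ in $W_\rho$. So the defect is the dimension of the set of weak solutions.

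We treat two classes of weights together. From now on $\RR$ denotes either $\RR_{ad}$ with the $BV$-distance, or $[\xi_1,\xi_2]$ with the $L^1$-distance. In both cases $\RR$ is convex and complete. We associate with it the sets
$$W_*=\bigcap_{\rho\in\RR}W_\rho,\qquad H^*=\bigcup_{\rho\in\RR}H_\rho.$$
For $f\in L^2(\Omega)$, $\rho\in[\xi_1,\xi_2]$ and $u\in W_{\xi_1}$, let
$$\Phi_f(\rho,u)=2\int_\Omega fu\,dx-\|u\|_\rho^2\in[-\infty,+\infty).$$
For $0<s<1$ we have the elementary inequality
\begin{equation}\label{scaling}
\Phi_f(\rho,u)\le(1-s)^{-1}\Phi_f\big(\beta,(1-s)u\big)\qquad\text{if }\rho\ge(1-s)\beta.
\end{equation}

\begin{definition}
The compliances $c_H(\rho,f)$, $c_*(\rho,f)$ and $c_W(\rho,f)$ are the suprema of $\Phi_f(\rho,\cdot)$ over $H_\rho$, $W_*$ and $W_\rho$, respectively.
\end{definition}

Since $\DD\subset W_*$, we have $0\le c_H\le c_*\le c_W\le\|f\|_{L^2(\Omega)}^2$ on $\RR$. We fix a dense sequence $\{f_j\}_{j\in\N}$ in $L^2(\Omega)$.

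\begin{remark}\label{Rem proj}
Compliances determine closed subspaces. Let $y_f$ be the $W_\rho$-solution, so that $\Phi_f(\rho,u)=\|y_f\|_\rho^2-\|u-y_f\|_\rho^2$ on $W_\rho$. If $V\subset W_\rho$ is a linear subspace and $P_V$ is the orthogonal projection onto its closure, then
$$\sup_{u\in V}\Phi_f(\rho,u)=\|P_Vy_f\|_\rho^2.$$
The bounded linear map $f\mapsto y_f$ has dense range, because $(y_f,u)_\rho=\int_\Omega fu\,dx$ vanishes for all $f$ only if $u=0$. Suppose that $V_1\subset V_2$ give the same supremum for every $f_j$. Then $(P_{V_2}-P_{V_1})y_{f_j}=0$ for all $j$, and therefore $V_1$ and $V_2$ have the same closure. In particular, $\rho$ is regular if and only if $c_H(\rho,f_j)=c_W(\rho,f_j)$ for all $j$.
\end{remark}

\section{Approximation for Weights of Bounded Variation}

Let $\xi\le\rho$ be weights and $u\in H_\xi\cap W_\rho$. We want to lower $\rho$ slightly, without going below $\xi$, so that $u$ becomes a limit of smooth functions. For the $L^1$-distance the weights $\rho\wedge k\xi$ do this, since they are comparable with $\xi$. For the $BV$-distance they do not. For instance, if $\Omega=(-1,1)^N$, $\rho=1$ and $\xi=|x_1|^{1/2}$, then $\rho-\rho\wedge k\xi$ has total variation $2^N$ for every $k\ge1$.

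We shall instead lower the weight on a set that depends on $u$. Two lemmas serve to find this set. The first deals with the small values of $\rho$, and the second with the large ones.

\begin{lemma}\label{Lemma low}
Let $F\subset\Omega$ have finite perimeter, and let $u\in W^{1,1}(\Omega)\cap L^\infty(\Omega)$ satisfy $\int_F|\nabla u|^2\,dx<+\infty$. For every $\e>0$ there is $v\in W^{1,2}(\Omega)$ with $\kappa(F\cap\{u\ne v\})<\e$.
\end{lemma}

\begin{proof}
We remove most of the jump of $u\chi_F$ by reflection, a familiar device in free discontinuity problems. Since $\partial\Omega$ is Lipschitz, $F$ has finite perimeter in $\R^N$, and we may extend $u$ to a bounded function in $W^{1,1}(\R^N)$.

Let $\delta>0$. By De Giorgi's structure theorem \cite[Section 5.7]{EG} there are finitely many disjoint compact sets $K_1,\dots,K_n\subset\partial^*F$ with the following properties. First, $\HH^{N-1}(\partial^*F\setminus\bigcup_iK_i)<\delta$. Second, in suitable orthonormal coordinates $K_i$ lies in the graph $S_i$ of a Lipschitz $C^1$ function $g_i:\R^{N-1}\to\R$, and at each point of $K_i$ the normal of $F$ is normal to $S_i$. In these coordinates put
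$$R_i(x',x_N)=\big(x',2g_i(x')-x_N\big).$$
This bi-Lipschitz involution fixes every point of $S_i$ and exchanges its two sides.

The set $R_i(\partial^*F)$ has finite $\HH^{N-1}$-measure. So we can choose disjoint open sets $O_i\supset K_i$ with
$$\HH^{N-1}\big(R_i(\partial^*F)\cap(O_i\setminus K_i)\big)<\delta/n.$$
Take $\zeta_i\in C_0^\infty(O_i)$ equal to $1$ near $K_i$, and define
$$\widehat u=u\chi_F+\sum_{i=1}^n\zeta_i\,(u\circ R_i)\,\chi_{R_i(F)\setminus F}.$$
Each term is a bounded $W^{1,1}$-function times the characteristic function of a set of finite perimeter. Hence $\widehat u\in SBV(\R^N)$ and, up to an $\HH^{N-1}$-null set,
$$J_{\widehat u}\subset\partial^*F\cup\bigcup_{i=1}^n\big(R_i(\partial^*F)\cap O_i\big).$$
We have $\widehat u=u$ on $F$. Also $\nabla\widehat u\in L^2(\R^N)^N$, because $\nabla u$ is evaluated only at points of $F$.

Let $x\in K_i$. The set $F$ differs from one side of $S_i$ by a set of density zero at $x$, so $F\cup R_i(F)$ has density one at $x$. Near $x$ the function $\widehat u$ equals $u$ on $F$ and $u\circ R_i$ on $R_i(F)\setminus F$. If $u$ has an approximate limit at $x$, then $u\circ R_i$ has the same one, and hence so does $\widehat u$. A $W^{1,1}$-function has an approximate limit $\HH^{N-1}$-a.e. Thus $\HH^{N-1}(J_{\widehat u}\cap K_i)=0$, and consequently $\HH^{N-1}(J_{\widehat u})<2\delta$.

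Theorem \ref{Th CCS}, applied to $\widehat u$ in $\Omega$, gives $v$ and $\omega$ with
$$\kappa(F\cap\{u\ne v\})\le\|\chi_\omega\|_{BV}\le C\big(\delta+\delta^{N/(N-1)}\big).$$
Here $C$ depends only on $\Omega$, so it suffices to take $\delta$ small.
\end{proof}

\begin{lemma}\label{Lemma high}
Let $\rho\in BV(\Omega)$ be a weight and let $v_0\in W^{1,2}(\Omega)$. For every $\e>0$ there is $v\in\widetilde H_\rho$ with $\kappa(\{v\ne v_0\})<\e$.
\end{lemma}

\begin{proof}
Extend $v_0$ to a function in $W^{1,2}(\R^N)$, and $\rho$ to a nonnegative function in $BV(\R^N)$ with compact support. For $t\ge1$ let
$$U=\big\{x\in\R^N:(\rho)_{B(x,r)}>t\text{ for some }r>0\big\}.$$
The radii occurring here are bounded independently of $t$, and $U$ is open and bounded.

We estimate its capacity by the usual argument for maximal functions (compare \cite[Section 4.8]{EG}). By Besicovitch's theorem, $U$ is covered by countably many such balls $B_i$, with overlap bounded in terms of $N$. Let $h_i=((\rho)_{B_i}-\rho)_+\chi_{B_i}$. The Poincar\'e and trace inequalities on $B_i$ give $\|h_i\|_{BV(\R^N)}\le C|D\rho|(B_i)$, with $C$ independent of $i$ and $t$. Since $\rho+\sum_ih_i\ge t$ on $U$, we obtain $\kappa(U\cap\Omega)\le C\|\rho\|_{BV(\R^N)}/t$. We fix $t$ so that $\kappa(U\cap\Omega)<\e$.

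Now put
$$r_k(x)=\tfrac14\big(\mathrm{dist}(x,\R^N\setminus U)+\tfrac1k\big),\qquad A_kg(x)=(g)_{B(x,r_k(x))}.$$
For $z\in\R^N$ let $z^*$ be a nearest point of $\R^N\setminus U$. If $|x-z|<r_k(x)$, then $\frac45r_k(z)\le r_k(x)\le\frac43r_k(z)$, and hence $x\in B(z^*,6r_k(z))$. The mean of $\rho$ over this ball is at most $t$. Therefore
$$\int_{\{x:\,|x-z|<r_k(x)\}}\frac{1+\rho(x)}{|B(x,r_k(x))|}\,dx\le8^N(1+t)\qquad\text{for all }z.$$
By Jensen's inequality and Fubini's theorem,
\begin{equation}\label{average}
\int_{\R^N}(1+\rho)|A_kg|^2\,dx\le8^N(1+t)\int_{\R^N}g^2\,dx\qquad\forall g\in L^2(\R^N).
\end{equation}

Let $v_k=A_kv_0$. Then $v_k(x)$ is the mean of $v_0(x+r_k(x)z)$ over $|z|<1$. Each map $x\mapsto x+r_k(x)z$ is bi-Lipschitz, with Lipschitz constant at most $5/4$, so
$$|\nabla v_k|\le\tfrac54A_k|\nabla v_0|.$$
As $r_k\ge1/(4k)$, the function $v_k$ is Lipschitz. By mollification and dominated convergence it belongs to $\widetilde H_\rho$. By \eqref{average} the sequence $\{v_k\}$ is bounded in $\widetilde H_\rho$, and a subsequence converges weakly to some $v\in\widetilde H_\rho$. Outside $U$ we have $r_k=1/(4k)$, so $v_k\to v_0$ in $L^2(\Omega\setminus U)$. Thus $v=v_0$ a.e. in $\Omega\setminus U$.
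\end{proof}

\begin{theorem}\label{Th Lusin}
Let $\rho\in BV(\Omega)$ be a weight and let $u\in\widetilde W_\rho$. For every $\e>0$ there is $v\in\widetilde H_\rho$ with $\kappa_\rho(\{u\ne v\})<\e$.
\end{theorem}

\begin{proof}
By \eqref{cheb} and the coarea formula there is $s>0$ such that $F=\{\rho>s\}$ has finite perimeter and $\kappa_\rho(\Omega\setminus F)<\e/2$. The gradient of $u_M=(-M)\vee(u\wedge M)$ is square integrable on $F$. Apply Lemma \ref{Lemma low} to $u_M$ to get $v_0\in W^{1,2}(\Omega)$, and then Lemma \ref{Lemma high} to $v_0$ to get $v\in\widetilde H_\rho$. We have
$$F\cap\{u\ne v\}\subset\{|u|>M\}\cup\big(F\cap\{u_M\ne v_0\}\big)\cup\{v_0\ne v\}.$$
Choosing $M$, $v_0$ and $v$ in this order, we can make the capacity $\kappa$ of the right-hand side arbitrarily small. By \eqref{abscont} we can thus ensure that $\kappa_\rho(F\cap\{u\ne v\})<\e/2$.
\end{proof}

We can now carry out the lowering of the weight.

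\begin{theorem}\label{Th lower}
Let $\xi\le\rho$ be weights in $BV(\Omega)$ and let $u\in H_\xi\cap W_\rho$. For every $\e>0$ there is $\eta\in BV(\Omega)$ such that
$$\xi\le\eta\le\rho,\qquad\|\rho-\eta\|_{BV}<\e,\qquad u\in H_\eta.$$
\end{theorem}

\begin{proof}
By \eqref{lattice} there is $\delta>0$ such that $\|(\rho-\xi)\wedge h\|_{BV}<\e$ whenever $h\ge0$ and $\|h\|_{BV}<\delta$. By Theorem \ref{Th Lusin} we can write $u=v+w$ with $v\in\widetilde H_\rho$ and $\kappa_\rho(\{w\ne0\})<\delta/2$. Choose $\varphi_k\in\DD$ and $\psi_k\in C_0^\infty(\R^N)$ with
$$\|\varphi_k-u\|_\xi\to0,\qquad\|\psi_k-v\|_\rho\to0.$$
Passing to a subsequence, we may assume that both sequences converge a.e., and that $w_k=\varphi_k-\psi_k$ satisfies $\|w_k-w\|_{W^{1,1}(\Omega)}\le4^{-k}$. By \eqref{cheb} and \eqref{abscont}, for $k_0$ large enough the set
$$E=\{w\ne0\}\cup\bigcup_{k\ge k_0}\{|w_k-w|>2^{-k}\}$$
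has $\kappa_\rho(E)<\delta$. Take $h\ge\rho\chi_E$ with $\|h\|_{BV}<\delta$, and put
$$\eta=\rho-\big((\rho-\xi)\wedge h\big).$$
Then $\xi\le\eta\le\rho$, $\|\rho-\eta\|_{BV}<\e$, and $\eta=\xi$ a.e. on $E$.

It remains to prove that $u\in H_\eta$. Let $T\in C^\infty(\R)$ satisfy $0\le T'\le1$, $T(s)=s$ for $|s|\le1$, and $T'(s)=0$ for $|s|\ge2$. Put $T_k(s)=2^{-k}T(2^ks)$, so that $|T_k|\le2^{1-k}$. We note that
\begin{equation}\label{trunc}
g\in\widetilde W_\rho,\quad g_k\to g\text{ a.e.}\qquad\Longrightarrow\qquad\int_\Omega\rho\,|T_k'(g_k)\nabla g|^2\,dx\to0.
\end{equation}
This follows from dominated convergence, since $T_k'(g_k)\to0$ a.e. on $\{g\ne0\}$ and $\nabla g=0$ a.e. on $\{g=0\}$.

Consider $z_k=\varphi_k-T_k(w_k)\in C_0^\infty(\R^N)$. These functions converge to $u$ a.e. and in $L^2(\Omega)$. With $a_k=T_k'(w_k)\in[0,1]$ we have
$$\nabla(z_k-u)=(1-a_k)\nabla(\varphi_k-u)+a_k\nabla(\psi_k-v)-a_k\nabla w.$$
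Let $k\ge k_0$. Outside $E$ we have $|w_k|\le2^{-k}$, and so $a_k=1$. On $E$ we have $\eta=\xi$. Hence
$$\int_\Omega\eta|\nabla(z_k-u)|^2\,dx\le3\|\varphi_k-u\|_\xi^2+3\|\psi_k-v\|_\rho^2+3\int_\Omega\rho\,|a_k\nabla w|^2\,dx,$$
and \eqref{trunc} gives $\|z_k-u\|_\eta\to0$.

Finally we restore the boundary condition. On $\Gamma_D$ we have $|z_k|\le2^{1-k}$, so $z_k-T_{k-1}(z_k)\in\DD$. The functions $T_{k-1}(z_k)$ tend to zero uniformly, and
$$|\nabla T_{k-1}(z_k)|\le|\nabla(z_k-u)|+|T_{k-1}'(z_k)\nabla u|.$$
By \eqref{trunc} again, $\|T_{k-1}(z_k)\|_\eta\to0$. Thus $z_k-T_{k-1}(z_k)\to u$ in $W_\eta$.
\end{proof}

\section{Existence of Regular Controls}

We shall find regular controls among the points where the compliances are continuous. The first lemma guarantees that there are many such points. Its second assertion is a variant of the compactness argument of \cite{BK}.

\begin{lemma}\label{Lemma semi}
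For every $f\in L^2(\Omega)$, the function $c_H(\cdot,f)$ is lower semicontinuous and $c_W(\cdot,f)$ is upper semicontinuous on $\RR$.
\end{lemma}

\begin{proof}
The function $c_H(\cdot,f)$ is the supremum of the $L^1$-continuous functions $\Phi_f(\cdot,\varphi)$, $\varphi\in\DD$.

Let $\rho_k\to\rho$ in $\RR$, and let $y_k$ be the $W_{\rho_k}$-solution. Then $\|y_k\|_{\xi_1}\le\|y_k\|_{\rho_k}\le\|f\|_{L^2(\Omega)}$. We pass to a subsequence which realizes the upper limit of $c_W(\rho_k,f)$, and along which $\rho_k\to\rho$ a.e. and $y_k\rightharpoonup y$ in $W_{\xi_1}$. Put $\sigma_n=\inf_{k\ge n}\rho_k$. The functional $\|\cdot\|_{\sigma_n}$ is convex and lower semicontinuous on $W_{\xi_1}$, so $\|y\|_{\sigma_n}\le\liminf_k\|y_k\|_{\rho_k}$. Since $\sigma_n\uparrow\rho$, the same bound holds for $\|y\|_\rho$. Therefore
$$\limsup_{k\to\infty}c_W(\rho_k,f)=\limsup_{k\to\infty}\Phi_f(\rho_k,y_k)\le\Phi_f(\rho,y)\le c_W(\rho,f).\qedhere$$
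\end{proof}

The next two lemmas show how far a small change of the control can move each compliance.

\begin{lemma}\label{Lemma stiff}
Let $\rho\in\RR$, $f\in L^2(\Omega)$ and $\e>0$. There is $\rho'\in\RR$, at distance less than $\e$ from $\rho$, such that $c_W(\rho',f)\le c_*(\rho,f)+\e$.
\end{lemma}

\begin{proof}
We follow the compactness and separation argument familiar from minimax theorems. Let $\ell=c_*(\rho,f)+\e/2$. The set $K=\{u\in W_\rho:\Phi_f(\rho,u)\ge\ell\}$ is weakly compact in $W_\rho$ and does not meet $W_*$. So for each $u\in K$ there is $\beta\in\RR$ with $\Phi_f(\beta,u)=-\infty$. Replacing $\beta$ by $(1-s)\rho+s\beta$ with small $s>0$, we may assume that its distance from $\rho$ is less than $\e$.

The function $\Phi_f(\beta,\cdot)$ is concave and, by Fatou's lemma, upper semicontinuous on $W_\rho$. Hence $\{\Phi_f(\beta,\cdot)<\ell\}$ is weakly open. Finitely many of these sets, corresponding to $\beta_1,\dots,\beta_n$, cover $K$. With $\beta_0=\rho$ we obtain
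$$\min_{0\le i\le n}\Phi_f(\beta_i,u)<\ell\qquad\text{for all }u\in Z=\bigcap_{i=0}^nW_{\beta_i}.$$
The points $a\in\R^{n+1}$ such that, for some $u\in Z$, $a_i\le\Phi_f(\beta_i,u)$ for all $i$ therefore form a nonempty convex set disjoint from $(\ell,+\infty)^{n+1}$. Separating the two sets, we find $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that $\bar\beta=\sum_i\lambda_i\beta_i$ satisfies $\Phi_f(\bar\beta,\cdot)\le\ell$ on $Z$.

For $0<s<1$ let
$$\rho'=(1-s)\bar\beta+\frac{s}{n+1}\sum_{i=0}^n\beta_i.$$
This element of $\RR$ is at distance less than $\e$ from $\rho$, and $W_{\rho'}=Z$. By \eqref{scaling} we have $c_W(\rho',f)\le\ell/(1-s)$, which gives the claim for small $s$.
\end{proof}

\begin{lemma}\label{Lemma soft}
The set $H^*$ is a linear space. If $\rho\in\RR$ and $u\in H^*\cap W_\rho$, then there are $\rho_k\to\rho$ in $\RR$ such that
$$u\in H_{\rho_k}\text{ for all }k,\qquad\limsup_{k\to\infty}\|u\|_{\rho_k}\le\|u\|_\rho.$$
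\end{lemma}

\begin{proof}
If $\RR=[\xi_1,\xi_2]$, then $H^*=H_{\xi_1}$ and we take $\rho_k=\rho\wedge k\xi_1$.

Let $\RR=\RR_{ad}$. For distinct $\alpha_1,\alpha_2\in\RR_{ad}$ consider the weights $(\alpha_1\vee\alpha_2)\wedge t(\alpha_1\wedge\alpha_2)$, $t\ge1$. Their mass is continuous in $t$, less than $m$ for $t=1$, and greater than $m$ for large $t$. So one of them, say $\alpha$, is admissible, and $H_{\alpha_1}+H_{\alpha_2}\subset H_\alpha$. Hence $H^*$ is linear.

Now let $u\in H_\alpha\cap W_\rho$ with $\alpha\in\RR_{ad}$. We may assume that $\alpha\ne\rho$. Put $\xi=\rho\wedge\alpha$ and $\mu=m-\int_\Omega\xi\,dx>0$. For $0<\theta<1$ the weight $\beta=\rho+\theta(\alpha-\xi)$ belongs to $BV(\Omega)$, lies between $\xi$ and $\rho\vee\alpha$, and has mass $m+\theta\mu$. Moreover $u\in H_\xi\cap W_\beta$. Theorem \ref{Th lower} gives $\eta\in BV(\Omega)$ with
$$\xi\le\eta\le\beta,\qquad\|\beta-\eta\|_{BV}<\theta\mu,\qquad u\in H_\eta.$$
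The mass of $\eta$ is $m+\tau$ with $0<\tau\le\theta\mu$. Let $s=\tau/(\tau+\mu)\le\theta$. Then $\rho^\theta=(1-s)\eta+s\xi$ has mass $m$, so it is admissible, and $\|\rho^\theta-\rho\|_{BV}\to0$ as $\theta\to0$. Since $\rho^\theta\le\eta\le\rho+\theta\alpha$, we have $u\in H_{\rho^\theta}$ and $\|u\|_{\rho^\theta}^2\le\|u\|_\rho^2+\theta\|u\|_\alpha^2$.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}\label{Th main}
Let $\xi_1\le\xi_2$ be weights. Let $\RR$ be either the class $\RR_{ad}\ne\emptyset$ with the $BV$-distance, or $[\xi_1,\xi_2]$ with the $L^1$-distance. There is a dense $G_\delta$ set $\GG\subset\RR$ such that, for every $\rho\in\GG$,
\begin{gather}
W_*\text{ is dense in }W_\rho,\qquad H_\rho=H^*\cap W_\rho,\label{generic}\\
\dim W_\rho/H_\rho=\min_{\alpha\in\RR}\dim W_\alpha/H_\alpha=\dim W_*/(W_*\cap H^*).\label{defect}
\end{gather}
Moreover, exactly one of the following holds:
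\begin{enumerate}
\item[(I)] the regular weights form a dense $G_\delta$ subset of $\RR$;
\item[(II)] there is a function $u$ which belongs to $W_\rho\setminus H_\rho$ for every $\rho\in\RR$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\GG$ be the set of points of $\RR$ at which all the functions $c_H(\cdot,f_j)$ and $c_W(\cdot,f_j)$ are continuous. By Lemma \ref{Lemma semi} and Baire's theorem it is a dense $G_\delta$ set. Fix $\rho\in\GG$.

Lemma \ref{Lemma stiff} and continuity give $c_W(\rho,f_j)\le c_*(\rho,f_j)$ for all $j$. By Remark \ref{Rem proj}, $W_*$ is dense in $W_\rho$. Next let $u\in H^*\cap W_\rho$, and take $\rho_k$ from Lemma \ref{Lemma soft}. Then
$$c_H(\rho,f_j)=\lim_{k\to\infty}c_H(\rho_k,f_j)\ge\liminf_{k\to\infty}\Phi_{f_j}(\rho_k,u)\ge\Phi_{f_j}(\rho,u).$$
So the linear spaces $H_\rho\subset H^*\cap W_\rho$ give the same supremum for every $f_j$. By Remark \ref{Rem proj} they have the same closure. Since $H_\rho$ is closed, they coincide. This proves \eqref{generic}.

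Let $d=\dim W_*/(W_*\cap H^*)$. For every $\alpha\in\RR$ the kernel of the natural map $W_*\to W_\alpha/H_\alpha$ is contained in $W_*\cap H^*$, so the defect of $\alpha$ is at least $d$. For $\alpha\in\GG$, by \eqref{generic}, this kernel equals $W_*\cap H^*$ and the range is dense. If $d$ is finite, the range is also closed, and the defect equals $d$. If $d=\infty$, all defects are infinite. This proves \eqref{defect}.

If $W_*\not\subset H^*$, then (II) holds with any $u\in W_*\setminus H^*$, and $\RR$ contains no regular weight. If $W_*\subset H^*$, then (II) fails and all weights in $\GG$ are regular. The regular weights are the common zeros of the nonnegative upper semicontinuous functions $c_W(\cdot,f_j)-c_H(\cdot,f_j)$. Hence they form a $G_\delta$ set, and (I) holds.
\end{proof}

\begin{theorem}\label{Th insertion}
Let $\xi_1\le\xi_2$ be weights. The following are equivalent:
\begin{enumerate}
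\item[(a)] $W_{\xi_2}\subset H_{\xi_1}$;
\item[(b)] there is a regular weight $\rho$ with $\xi_1\le\rho\le\xi_2$.
\end{enumerate}
If $\xi_1,\xi_2\in BV(\Omega)$ and $\int_\Omega\xi_1\,dx<m<\int_\Omega\xi_2\,dx$, they are also equivalent to:
\begin{enumerate}
\item[(c)] the regular controls form a dense $G_\delta$ subset of $\RR_{ad}$ in the $BV$-norm.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\RR=[\xi_1,\xi_2]$ we have
\begin{equation}\label{ends}
W_*=W_{\xi_2},\qquad H^*=H_{\xi_1}.
\end{equation}
So (a) and (b) are equivalent by Theorem \ref{Th main}. Under the additional assumptions, $\RR_{ad}$ contains $(1-\theta)\xi_1+\theta\xi_2$ for some $\theta\in(0,1)$, and $\xi_2\wedge t\xi_1$ for some $t>1$. The first weight is comparable with $\xi_2$ and the second with $\xi_1$. Hence \eqref{ends} also holds for $\RR=\RR_{ad}$, and (a) is equivalent to (c).
\end{proof}

Condition (a) can be checked by ordinary mollification. In contrast with the insertion of $A_2$ weights \cite{Neu}, no higher powers of the bounds are needed, and a sequence of scales is enough.

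\begin{corollary}\label{Cor A2}
Let $\Gamma_D=\partial\Omega$, let $\xi_1\le\xi_2$ be weights, and put
$$A(r)=\sup_{z\in\Omega}\ r^{-2N}\int_{\Omega\cap B(z,r)}\xi_1\,dx\int_{\Omega\cap B(z,r)}\xi_2^{-1}\,dx.$$
If $\liminf_{r\to0}A(r)<+\infty$, then $W_{\xi_2}\subset H_{\xi_1}$. In particular, a regular weight lies between $\xi_1$ and $\xi_2$.
\end{corollary}

\begin{proof}
Let $u\in W_{\xi_2}\subset W_0^{1,1}(\Omega)$, extended by zero. By truncation and then a partition of unity, we may assume that $u$ is supported in a small neighbourhood of a point of $\overline\Omega$. As $\partial\Omega$ is Lipschitz, there is a mollifier $\phi$, supported in $B(0,1/2)$ and in a suitable cone, such that $u_r=u*r^{-N}\phi(\cdot/r)$ belongs to $C_0^\infty(\Omega)$ for small $r$. By the Cauchy--Schwarz inequality,
$$|\nabla u_r(x)|^2\le Cr^{-2N}\int_{\Omega\cap B(x,r/2)}\xi_2^{-1}\,dz\int_{\Omega\cap B(x,r/2)}\xi_2|\nabla u|^2\,dz.$$
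We multiply by $\xi_1(x)$ and integrate. Since $B(x,r/2)\subset B(z,r)$ when $|x-z|<r/2$, Fubini's theorem gives $\int_\Omega\xi_1|\nabla u_r|^2\,dx\le CA(r)\|u\|_{\xi_2}^2$. Thus $u_r$ is bounded in $H_{\xi_1}$ along a sequence $r\to0$, and $u\in H_{\xi_1}$.
\end{proof}

\begin{remark}\label{Rem example}
Both cases of Theorem \ref{Th main} occur. Let $\Omega$ be the unit disc in $\R^2$, let $\Gamma_D=\partial\Omega$, and consider Zhikov's weight
$$\rho_0(x)=|x|^{-1/2}\ \text{ if }x_1x_2>0,\qquad\rho_0(x)=|x|^{1/2}\ \text{ if }x_1x_2<0.$$
It belongs to $BV(\Omega)$ and is not regular; see \cite{Zh98} or \cite[Proposition 3.6]{CM}, where the weight in the zero-order term of the norm plays no role. The bounds $\xi_1=\rho_0/2$, $\xi_2=2\rho_0$ give case (II). The bounds $\xi_1=|x|^{1/2}$, $\xi_2=\rho_0$ satisfy the hypothesis of Corollary \ref{Cor A2}. So they give case (I) for every mass strictly between theirs.
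\end{remark}

\begin{remark}
For measurable bounds, (a) does not imply (c). In the setting of Remark \ref{Rem example}, take a closed nowhere dense set $S\subset[0,1]$ with $\int_Sdr/r=+\infty$. Let $\xi_2=2\rho_0$, $m=\int_\Omega\rho_0\,dx$, and
$$\xi_1=\tfrac12(\rho_0\wedge1)\ \text{ if }|x|\in S,\qquad\xi_1=\tfrac12\rho_0\ \text{ if }|x|\notin S.$$

The weight $\xi_1$ is regular, so (a) holds. Indeed, for $0<a<b<1$ with $L=\int_{S\cap(a,b)}dr/r>0$, let $\zeta(x)=L^{-1}\int_{S\cap(a,b)\cap(0,|x|)}dr/r$. Then $\int_\Omega\xi_1|\nabla\zeta|^2\,dx\le2\pi/L$. For bounded $u\in W_{\xi_1}$ the function $\zeta u$ lies in $W_0^{1,2}(\Omega)$ and vanishes near the origin, so it belongs to $H_{\xi_1}$. It tends to $u$ in $W_{\xi_1}$ as $b\to0$ and $L\to+\infty$.

On the other hand, let $\rho\in\RR_{ad}$. The function $(\rho_0/2-\rho)_+$ is in $BV(\Omega)$. On almost every ray from the origin it has locally bounded variation and vanishes a.e. on a dense open set, so it is zero a.e. Thus $\rho_0/2\le\rho\le2\rho_0$, and no admissible control is regular.
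\end{remark}

\section{Regular Controls in the Reinforcement Problem}

We return to the optimal control problem of \cite{BK}, with target state $y_d=0$. The cost is then
$$I(\rho,y)=\|y\|_\rho^2+\int_\Omega|D\rho|.$$
Let $I_W$ be its infimum over all pairs in which $\rho\in\RR_{ad}$ and $y$ is a weak solution of \eqref{bvp}. Let $I_{reg}$ be the infimum over those pairs in which $\rho$ is regular. The density of regular controls does not force these two values to agree.

\begin{theorem}\label{Th control}
Let $\xi_1\le\xi_2$ be distinct weights in $BV(\Omega)$ with $W_{\xi_2}\subset H_{\xi_1}$. For $\rho\in[\xi_1,\xi_2]$ let $V_\rho$ be the closure of $W_{\xi_2}$ in $W_\rho$, and let $y_*(\rho)$ be the $V_\rho$-solution of \eqref{bvp}. Then, for all $f\in L^2(\Omega)$ and $\int_\Omega\xi_1\,dx<m<\int_\Omega\xi_2\,dx$,
\begin{equation}\label{relax}
I_{reg}=\min_{\rho\in\RR_{ad}}I\big(\rho,y_*(\rho)\big).
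\end{equation}
The equality $I_{reg}=I_W$ holds for all such $f$ and $m$ if and only if $\xi_2$ is regular.
\end{theorem}

\begin{proof}
The weak solution of least norm is the $H_\rho$-solution. Hence Remark \ref{Rem proj} and \eqref{ends} give
$$I_W=\inf_{\rho\in\RR_{ad}}\Big[c_H(\rho,f)+\int_\Omega|D\rho|\Big],\qquad I\big(\rho,y_*(\rho)\big)=c_*(\rho,f)+\int_\Omega|D\rho|.$$
For $u\in W_{\xi_2}$ the function $\Phi_f(\cdot,u)$ is $L^1$-continuous on $[\xi_1,\xi_2]$, by dominated convergence. So $c_*(\cdot,f)$ is lower semicontinuous in $L^1(\Omega)$, and the minimum in \eqref{relax} is attained by the compactness theorem in $BV(\Omega)$.

For regular $\rho$ the only weak solution is $y_*(\rho)$, so $I_{reg}$ is not less than this minimum. Conversely, let $\rho\in\RR_{ad}$ and $\e>0$, and take $\rho'$ from Lemma \ref{Lemma stiff}. By Theorem \ref{Th insertion} and Lemma \ref{Lemma semi} there is a regular control $\rho''$ near $\rho'$ with
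$$\|\rho''-\rho\|_{BV}<2\e,\qquad c_W(\rho'',f)\le c_*(\rho,f)+2\e.$$
Thus $I_{reg}\le I(\rho,y_*(\rho))+4\e$, and \eqref{relax} follows.

If $\xi_2$ is regular, then $V_\rho=H_\rho$ for every $\rho\in[\xi_1,\xi_2]$, so $I_{reg}=I_W$. Suppose that $\xi_2$ is not regular. By Remark \ref{Rem proj} there are $f\in L^2(\Omega)$ and $\theta\in(0,1)$ with
$$(1-\theta)^{-1}c_H(\xi_2,f)<c_W(\xi_2,f).$$
Let $\beta=(1-\theta)\xi_2+\theta\xi_1$ and $m=\int_\Omega\beta\,dx$, and consider the load $\lambda f$. By \eqref{scaling},
$$I_W\le\lambda^2(1-\theta)^{-1}c_H(\xi_2,f)+\int_\Omega|D\beta|.$$
Since $c_W(\rho,f)\ge c_W(\xi_2,f)$ for $\rho\le\xi_2$, we also have $I_{reg}\ge\lambda^2c_W(\xi_2,f)$. Therefore $I_W<I_{reg}$ for large $\lambda$.
\end{proof}

In particular, take the bounds $\xi_1=|x|^{1/2}$ and $\xi_2=\rho_0$ of Remark \ref{Rem example}. For a suitable load and mass, the regular controls are generic in $\RR_{ad}$, and yet their costs stay a fixed amount above the weak optimal value.

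\end{document}
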